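# Entropy and the accuracy of inference on heavy tails

Claude

*Autonomous unpublished manuscript*

**Abstract.** Novak (*Bernoulli* **20** (2014) 979–989) proposed normalising the error of a tail index estimator by an "information functional" of the unknown distribution, by analogy with Fisher's information. We ask whether such a functional can be both a lower bound and attained. We find it for the mean squared error averaged logarithmically over sample sizes. It is determined by the stationary process that the remainder of the tail generates under rescaling. If this process has amplitude $\Lambda$ and Kolmogorov–Sinai entropy $h$, then the best normalised risk is at most a constant times $\Lambda^{2/(1+2b)}\min\{h,1\}$, where $b$ is the second-order exponent. This bound is sharp up to the constant. In particular, one estimator beats the Hall–Welsh rate, for almost all sample sizes, at every distribution whose remainder has zero entropy.

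## 1. Introduction

Heavy-tailed distributions are standard models for insurance claims, price changes and network loads. A common non-parametric assumption about a positive random variable $X$ with distribution function (d.f.) $F$ is
$$
\mathbb P(X\ge x)=c_Fx^{-\alpha_F}\bigl(1+O(x^{-b\alpha_F})\bigr)\qquad(x\to\infty).\tag{1}
$$
Here $\alpha_F>0$ is the tail index, $c_F>0$ is the tail constant, and $b>0$. Let $\mathcal H(b)$ be the class of such d.f.s, and put
$$
a_F=1/\alpha_F,\qquad r=b/(1+2b).
$$
We consider estimation of $a_F$ from independent observations $X_1,\dots,X_n$.

Hall and Welsh [14] showed that the rate $n^{-r}$ cannot be improved uniformly. Drees [9] obtained asymptotic minimax bounds from a white noise approximation. When $b$ is unknown, the best uniform rate is $(n^{-1}\ln\ln n)^r$; see Carpentier and Kim [7], Boucheron and Thomas [5], and [16] for later work. The least favourable distributions in these results change with $n$.

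A fixed distribution may allow a faster rate. If the remainder in (1) is asymptotically a power of $x$, then the bias can be estimated and removed (Feuerverger and Hall [11]; see Zhou [21] for recent results). This theory does not cover even the remainder $x^{-b\alpha}\sin\ln x$. Risks at a fixed parameter in other non-parametric models are discussed in [6].

Novak [18] proved a lower bound in which the relative error is multiplied by $g_F=\alpha_F^{r/b}c_F^r$, and compared $g_F$ with Fisher's information. Fisher's bound, however, has two properties: one estimator attains it everywhere, and no estimator beats it outside a null set. Does $\mathcal H(b)$ carry a functional with both properties? If so, which feature of the tail does it measure?

This paper finds the functional, for the risk averaged over sample sizes. It depends on how *predictable* the remainder in (1) is from one scale to the next. We bound it sharply in terms of entropy. For the distributions obtained by iterating the perturbation used in [18], we show that the rate $n^{-r}$ can be beaten if and only if the signs of the perturbations have zero entropy.

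Several ideas are borrowed. Attaching a stationary process to the rescalings of a single object is the scenery flow construction of fractal geometry [15]. Competing with a countable family of rules is standard in universal prediction [2]. Lower bounds at a fixed, randomly chosen parameter appear in [3], and the link between information and filtering error is due to [10, 13].

## 2. Results

Let $F\in\mathcal H(b)$ and $Q(s)=\inf\{x:\mathbb P(X>x)\le e^{-s}\}$. Define the *remainder* $Z_F$ by
$$
\alpha_F\ln Q(s)=s+\ln c_F+e^{-bs}Z_F(s)\quad(s\ge1),\qquad Z_F(s)=0\quad(s<1).\tag{2}
$$
By (1), $Z_F$ is bounded.

A closed ball of $L^\infty(\mathbb R)$ is compact and metrisable in the weak* topology, and the shifts $S_tz=z(t+\cdot)$ act on it continuously. A *stationary law* is a shift-invariant probability measure $\mu$ on such a ball. We write $\Lambda(\mu)$ for the least radius of a centred ball carrying $\mu$, and $h(\mu)\in[0,\infty]$ for the Kolmogorov–Sinai entropy of $S_1$ under $\mu$.

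The weak limit points, as $t\to\infty$, of
$$
\mu_{F,t}=\frac1t\int_0^t\delta_{S_sZ_F}\,ds
$$
are stationary laws. We call them the *limit laws* of $F$. If there is only one, we denote it by $\mu_F$.

Let $Z$ have a stationary law $\mu$, and let $w$ be an independent two-sided Brownian motion. For test functions $\psi\in C_c^\infty(\mathbb R)$ put
$$
B_z(\psi)=-\int\psi'(u)e^{-bu}z(u)\,du,\qquad W(\psi)=\int\psi(u)e^{u/2}\,dw(u),\qquad \xi(\psi)=B_Z(\psi)+W(\psi).
$$
Let $\mathcal G$ be the $\sigma$-field generated by the variables $\xi(\psi)$ with $\int\psi=0$. Fix a test function $\varphi$ supported in $(0,1)$ with $\int\varphi=1$, and define
$$
V_b(\mu)=\mathbb E\operatorname{Var}\bigl(\xi(\varphi)\mid\mathcal G\bigr).\tag{3}
$$
Any test function with integral 1 gives the same value. It is the quadratic risk of Pitman's estimator of $\theta$ from the observations $\theta\int\psi+\xi(\psi)$.

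We measure the accuracy of a sequence of estimators $\hat a=(\hat a_n)$ by
$$
R_M(\hat a,F)=\frac1{\ln M}\sum_{n\le M}\frac1n\;n^{2r}\,\mathbb E_F(\hat a_n/a_F-1)^2 .
$$

**Theorem 1.** *There exist estimators $\hat a^*_n$, not depending on $b$, with the following property. If $b>0$, $F\in\mathcal H(b)$, $M_i\to\infty$ and $\mu_{F,(1-2r)\ln M_i}\to\mu$, then*
$$
\limsup_{i\to\infty}R_{M_i}(\hat a^*,F)\le V_b(\mu).
$$
*In particular, $\limsup_MR_M(\hat a^*,F)$ is at most the supremum of $V_b$ over the limit laws of $F$.*

**Theorem 2.** *Let $\mu$ be a stationary law and $b,\alpha,c,\delta>0$. There is a random d.f. $F$ such that, almost surely, $F\in\mathcal H(b)$, $\mu_F=\mu$ and $|\alpha_F-\alpha|+|c_F-c|<\delta$, and such that every sequence of estimators satisfies*
$$
\liminf_{M\to\infty}R_M(\hat a,F)\ge V_b(\mu)\qquad\text{almost surely.}
$$

The estimators in Theorem 2 may use the knowledge of $b$ and $\mu$. Thus $V_b(\mu_F)$ is the least attainable risk among functionals of $\mu_F$, and the information functional is $V_b(\mu_F)^{-1/2}$.

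The next theorem relates $V_b$ to entropy. The positive constants $c_b,C_b$ depend only on $b$.

**Theorem 3.** *Multiplying $Z$ by $\lambda>0$ multiplies $V_b$ by $\lambda^{2r/b}$. For every stationary law,*
$$
V_b(\mu)\le C_b\,\Lambda(\mu)^{2r/b}\min\{h(\mu),1\}.\tag{4}
$$
*For any $\Lambda,h>0$ there is a stationary law with $\Lambda(\mu)\le\Lambda$, $h(\mu)\le h$ and $V_b(\mu)\ge c_b\Lambda^{2r/b}\min\{h,1\}$.*

A remainder of size $Ax^{-b\alpha}$ in (1) gives $Z_F$ the amplitude $Ac^{-b}$. By the scaling property, this contributes the factor $A^{-r/b}c^r$ to $V_b^{-1/2}$. The alternative in [18] has $A$ of order $1/\alpha$, which explains the form of $g_F$. However, Theorems 2 and 3 show that the asymptotic risk of any estimator is unbounded on every open set of values of $(\alpha_F,c_F)$. So no positive continuous function of $(\alpha_F,c_F)$ is an attainable normalisation.

Let $\mathcal H(b,\Lambda,h)$ consist of those $F\in\mathcal H(b)$ whose limit laws all satisfy $\Lambda(\mu)\le\Lambda$ and $h(\mu)\le h$. Theorems 1–3 immediately yield

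**Corollary 4.** *For all $\Lambda>0$ and $h\in[0,\infty]$,*
$$
c_b\Lambda^{2r/b}\min\{h,1\}\le\inf_{\hat a}\ \sup_{F\in\mathcal H(b,\Lambda,h)}\ \limsup_{M\to\infty}R_M(\hat a,F)\le C_b\Lambda^{2r/b}\min\{h,1\}.
$$
*If all limit laws of $F$ have zero entropy, then $R_M(\hat a^*,F)\to0$. Hence $\mathbb E_F(\hat a_n^*/a_F-1)^2=o(n^{-2r})$ along a set of $n$ of logarithmic density one.*

For example, let the remainder in (1) be $x^{-b\alpha}(\zeta(\ln x)+o(1))$, where $\zeta$ is almost periodic in the sense of Bohr. Then $Z_F(s)=c^{-b}\zeta((s+\ln c)/\alpha)+o(1)$, so $\mu_F$ exists and has zero entropy. The estimator needs neither $\zeta$ nor $b$. Constant $\zeta$ is the setting of classical bias reduction.

The alternative in [18] changes the tail index once, by an amount of order $e^{-bs}$ at tail probability $e^{-s}$. We now repeat such changes indefinitely. Given $a>0$, $L\ge1/b$ and signs $\omega_j=\pm1$, define a piecewise Pareto d.f. $F\in\mathcal H(b)$ by
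$$
\ln Q(s)=a\Bigl(s+\sum_{j\ge1}\omega_je^{-bjL}(jL-s)_+\Bigr)\qquad(s\ge0).
$$
Suppose that the frequencies of finite words in $(\omega_j)$ converge to a stationary measure $\nu$ on $\{\pm1\}^{\mathbb Z}$. Then $\mu_F$ is the law $\mu_{\nu,L}$ of
$$
Z(u)=\sum_{j\in\mathbb Z}\omega_j(s_j-u)_+e^{-b(s_j-u)},\qquad s_j=jL-U,\tag{5}
$$
where now $\omega$ has law $\nu$, and $U$ is independent of $\omega$ and uniform on $[0,L)$. Let $h_\nu$ be the entropy of $\nu$. Let $\beta_\nu$ be the least probability of error in predicting $\omega_1$ from $(\omega_j)_{j\le0}$.

**Theorem 5.** *We have $c_b\,\beta_\nu/L\le V_b(\mu_{\nu,L})\le C_b\,h_\nu/L$. In particular, $V_b(\mu_{\nu,L})=0$ if and only if $h_\nu=0$.*

Thus $V_b$ vanishes for periodic or Thue–Morse signs, and is positive for coin tossing.

The averaging over $n$ in Theorem 1 cannot be removed, even where $V_b=0$.

**Proposition 6.** *For any estimators, $\limsup_nn^{2r}\mathbb E_F(\hat a_n/a_F-1)^2$ is unbounded over those $F\in\mathcal H(b)$ for which $\mu_F$ is the point mass at the zero function.*

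These results are asymptotic at a fixed $F$ and make no claim of uniformity. The estimator $\hat a^*$ is constructed to prove attainability, not for practical use.

## 3. Proofs

We write $X_i=Q(E_i)$, where the $E_i$ are independent standard exponential variables. Order statistics are taken in decreasing order. Lemmas 7–10 are stated and proved at the end of the section.

We use two facts about the Kullback–Leibler divergence. The first is the Bretagnolle–Huber inequality [19, Lemma 2.6]:
$$
\int\min\{dP,dP'\}\ge\tfrac12e^{-\mathrm{KL}(P,P')}.\tag{6}
$$
For the second, let $P_0,P_1$ have hazard rates $\lambda_0,\lambda_1$. Suppose these agree below a point of tail probability $e^{-\sigma}$, and $|\lambda_0/\lambda_1-1|\le\delta\le1/2$ above it. Then
$$
\mathrm{KL}(P_1,P_0)=\int\Bigl(\frac{\lambda_0}{\lambda_1}-1-\ln\frac{\lambda_0}{\lambda_1}\Bigr)dP_1\le e^{-\sigma}\delta^2.\tag{7}
$$
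If $y=\ln Q$, then the hazard rate of $\ln X$ at $y(s)$ is $1/y'(s)$.

**Proof of Theorem 1.** We use kernel statistics of the type introduced in [8]:
$$
\Xi(\psi)=\Xi_{n,k}(\psi)=\sum_{i<n}\psi\bigl(\ln(k/i)\bigr)\ln\frac{X_{(i)}}{X_{(i+1)}}\qquad(k\ge1).
$$
Choose test functions $\psi_1,\psi_2,\dots$ with zero integral such that every test function with zero integral is a $C^1$-limit of $\psi_i$'s supported in a common compact set. For all $b$ and $\mu$, the variables $\xi(\psi_i)$ generate $\mathcal G$ up to null sets.

For each $d$, choose a countable uniformly dense subset of $C_c(\mathbb R^d)$. For $f$ in one of these sets, let $A^f_{n,k}$ be
$$
\Xi(\varphi)\Bigl[1-k^{-1/2}f\Bigl(\frac{\sqrt k\,\Xi(\psi_1)}{\Xi(\varphi)},\dots,\frac{\sqrt k\,\Xi(\psi_d)}{\Xi(\varphi)}\Bigr)\Bigr]
$$
truncated to $[0,\ln n]$, with the value 0 if $\Xi(\varphi)=0$. Put $\xi_z=B_z+W$ and
$$
\rho_f(z)=\mathbb E\bigl(\xi_z(\varphi)-f(\xi_z(\psi_1),\dots,\xi_z(\psi_d))\bigr)^2 .
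$$
The function $\rho_f$ is weak* continuous on balls. By martingale convergence and the density of $C_c$ in $L^2$,
$$
\inf_f\int\rho_f\,d\mu=V_b(\mu).\tag{8}
$$

Let $k_n\sim n^{2r}$ and $t_n=(1-2r)\ln n$. Consider a subsequence along which $S_{t_n}Z_F\to z$. By Lemma 7, $n^r(A^f_{n,k_n}/a_F-1)$ converges in law to the variable squared in $\rho_f(z)$. Its square is uniformly integrable, by the same lemma and the truncation. Compactness now gives
$$
n^{2r}\mathbb E_F(A^f_{n,k_n}/a_F-1)^2-\rho_f(S_{t_n}Z_F)\to0 .
$$
The function $t\mapsto\rho_f(S_tZ_F)$ is bounded and uniformly continuous. Therefore
$$
R_M\bigl((A^f_{n,k_n}),F\bigr)=\int\rho_f\,d\mu_{F,t_M}+o(1).
$$
Let $\hat a^*$ be given by Lemma 8 for the countable family $(A^f)$. The result follows from (8). $\square$

**Proof of Theorem 2.** Let $\kappa$ be a smooth probability density supported in $[0,1]$, and put $\kappa_p(t)=p\kappa(pt)$. For $Z\sim\mu$, let $\mu^p$ be the law of
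$$
Z^p(u)=\int Z(u-t)e^{bt}\kappa_p(t)\,dt .
$$
It is stationary and tends to $\mu$ as $p\to\infty$. The function $Z^p$ and its first two derivatives are bounded by $C$, $Cp$ and $Cp^2$.

*Construction.* Take non-decreasing positive integers $p_m\to\infty$ with $p_{m+1}\le p_m+1$ and $p_m\le m^{1/8}$. One further condition of slow growth is imposed below. Put
$$
L_m=p_m^2,\qquad\sigma_{m+1}=\sigma_m+L_m,\qquad\varepsilon_m=e^{-b\sigma_m},
$$
where $\sigma_1\ge1$ is large. Then $\sigma_m\ge m$ and
$$
\sum_mL_m^2/\sigma_m^2<\infty.\tag{9}
$$
Let $\theta_m$ be uniform on $[-1,1]$ and $Z_m\sim\mu^{p_m}$, all independent. Put $a_0=1/\alpha$, $a_m=a_{m-1}(1+\varepsilon_m\theta_m)$ and $a=\lim a_m$.

Define the continuous function $y=\ln Q$ by $y(s)=a_0(s+\ln c)$ on $[0,\sigma_1]$ and
$$
y'(\sigma_m+u)=a_m+a_{m-1}\varepsilon_m\bigl(e^{-bu}Z_m(u)\bigr)'\qquad(0\le u<L_m).
$$
For large $\sigma_1$ the derivative is positive, so this defines a d.f. $F$.

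We have $|a_m/a-1|\le C\varepsilon_{m+1}$. Hence the integral of $y'/a-1$ over the $i$th block is $O(L_i\varepsilon_{i+1}+\varepsilon_i)=O(\varepsilon_i)$. Integrating from $\sigma_m+u$ to infinity gives $a_F=a$ and
$$
Z_F(\sigma_m+u)=\frac{a_{m-1}}aZ_m(u)+O\bigl((1+L_m-u)e^{-b(L_m-u)}\bigr)\qquad(0\le u<L_m).\tag{10}
$$
So $Z_F$ is bounded and $F\in\mathcal H(b)$. Moreover, $(\alpha_F,c_F)\to(\alpha,c)$ uniformly as $\sigma_1\to\infty$.

Let $\Psi$ be a bounded Lipschitz function of finitely many integrals $\int z\chi$, $\chi\in C_c(\mathbb R)$. By (10),
$$
\int_0^{L_m}\Psi(S_{\sigma_m+u}Z_F)\,du=\int_0^{L_m}\Psi(S_uZ_m)\,du+o(L_m).
$$
The integrals on the right are independent, with means $L_m\int\Psi\,d\mu^{p_m}$. By (9) and the strong law of large numbers, $\int\Psi\,d\mu_{F,t}\to\int\Psi\,d\mu$ almost surely. Countably many such $\Psi$ determine weak convergence, so $\mu_F=\mu$ almost surely.

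*Risk.* Fix an integer $K\ge1$ and put $\ell_K(x)=\min\{x^2,4K^2\}$. Let $F_m$ be obtained from $F$ by setting $y'=a_m$ beyond $\sigma_{m+1}$. Let
$$
J_m=\{n:\ p_m\le(1-2r)\ln n-\sigma_m\le L_m-p_m\}.
$$
Then $\sum_{n\in J_m}1/n\sim(1+2b)L_m$.

Under $F$ we have $y'/a_m=1+O(p_m\varepsilon_{m+1})$ beyond $\sigma_{m+1}$. By (7), uniformly in $n\in J_m$,
$$
n\,\mathrm{KL}(F,F_m)\le Cp_m^2e^{-(1+2b)p_m}\to0 .
$$
Also $n^r|a_m/a-1|\le Ce^{-bp_m}\to0$. Consequently,
$$
\sum_{n\in J_m}n^{2r-1}\mathbb E_F(\hat a_n/a-1)^2\ge T_m-o(L_m),\qquad T_m=\sum_{n\in J_m}\frac1n\,\mathbb E_{F_m}\ell_K\bigl(n^r(\hat a_n/a_m-1)\bigr).
$$

The variable $T_m$ depends only on the first $m$ blocks, and $0\le T_m\le CK^2L_m$. Condition on the first $m-1$ blocks. Apply to $\ln X_i$ the known increasing map which equals $y^{-1}$ below $y(\sigma_m)$ and has slope $1/a_{m-1}$ above it. This gives exactly the Bayes problem of Lemma 9, with $\sigma=\sigma_m$ and $p=p_m$.

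The bound in that lemma holds for all estimators. We may therefore choose $p_m$, once and for all, to grow so slowly that for every $K$
$$
\mathbb E(T_m\mid\text{first }m-1\text{ blocks})\ge(V^K-o(1))(1+2b)L_m ,
$$
with $V^K$ as in Lemma 9. By (9) and the strong law for martingales, $\liminf_MR_M(\hat a,F)\ge V^K$ almost surely. Let $K\to\infty$ and apply Lemma 9(a). $\square$

**Proof of Theorem 3.** Write $\psi_v=\psi(\cdot-v)$. Then $B_Z(\psi_v)=e^{-bv}B_{S_vZ}(\psi)$, and $W(\psi_v)$ is distributed as $e^{v/2}W(\psi)$, jointly in $\psi$. If $\lambda=e^{(b+1/2)v}$, the process $B_{\lambda Z}(\psi_v)+W(\psi_v)$ is thus distributed as $e^{v/2}\xi(\psi)$. So $V_b$ is multiplied by $e^v=\lambda^{2r/b}$.

To prove (4), we may now assume $\Lambda(\mu)=1$. Clearly $V_b(\mu)\le\mathbb E\xi(\varphi)^2\le C_b$. Suppose $h=h(\mu)<\infty$, and put
$$
\psi=\varphi-\varphi_1,\qquad Y_j=B_{S_jZ}(\psi)\quad(j\in\mathbb Z).
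$$
The sequence $(Y_j)$ is stationary and bounded by $C_b$. The variables
$$
e^{bj}\xi(\psi_j)=Y_j+e^{bj}W(\psi_j)\tag{11}
$$
are $\mathcal G$-measurable, and the noise in (11) has variance $Ce^{(1+2b)j}$. Along indices of one parity, the noises are independent and $(Y_j)$ has entropy at most $2h$.

For $j\le0$, keep the observations (11) with indices $j,j-2,\dots$. Add independent Gaussian noise to bring them all to the noise level of index $j$. For $j>0$, keep the non-positive indices of the same parity as $j$, and bring them to the noise level of index 0. Lemma 10 gives
$$
\mathbb E\operatorname{Var}(Y_j\mid\mathcal G)\le\begin{cases}C_bh\,e^{(1+2b)j},&j\le0,\\ C_bh\,j,&j>0.\end{cases}
$$
Since $B_Z(\varphi_j)\to0$ as $j\to\infty$, we have $B_Z(\varphi_i)=\sum_{j\ge i}e^{-bj}Y_j$. Use $\varphi_i$ in (3) and apply Minkowski's inequality:
$$
V_b(\mu)^{1/2}\le Ce^{i/2}+C_b\sqrt h\Bigl(\sum_{j\le0}e^{j/2}+\sum_{j>0}\sqrt j\,e^{-bj}\Bigr).
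$$
Letting $i\to-\infty$ proves (4).

For the last assertion, take independent fair signs in (5), with $L=\max\{1/b,(\ln2)/h\}$, and multiply $Z$ by $b\Lambda/2$. The required properties follow from (12) and (13) below, whose proofs do not use this assertion. $\square$

**Proof of Theorem 5.** The function $x_+e^{-bx}$ is unimodal, with maximum $1/(eb)$ and integral $b^{-2}$. Under $\mu_{\nu,L}$, the map $S_L$ is a factor of the product of the shift of $\omega$ and the identity on $U$. These facts and Abramov's formula $h(S_L)=Lh(S_1)$ [1] give
$$
\Lambda(\mu_{\nu,L})\le2/b,\qquad h(\mu_{\nu,L})\le h_\nu/L.\tag{12}
$$
The upper bound follows from (4).

For the lower bound, put $\Gamma=\sum_{j\ge1}\omega_je^{-bs_j}$ and $\mathcal A=\sigma(U,\ \omega_j:j\le0)$. By (5), $(e^{-bu}Z(u))'=-\Gamma+m(u)$, where $m$ is $\mathcal A$-measurable on $(-\infty,0)$ and
$$
m(u)=\sum_{j\ge1,\ s_j\le u}\omega_je^{-bs_j},\qquad|m(u)|\le\frac e{e-1}\qquad(u\ge0).
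$$
Thus $\xi(\psi)=-\Gamma\int\psi+\tilde\xi(\psi)$, with $\tilde\xi(\psi)=\int\psi m+W(\psi)$. Since $\mathcal G\subset\sigma(\tilde\xi)$,
$$
V_b(\mu_{\nu,L})\ge\mathbb E\operatorname{Var}(\Gamma\mid\mathcal A,\tilde\xi).
$$

Condition on $\mathcal A$. Two choices of $(\omega_j)_{j\ge1}$, with drifts $m$ and $\bar m$, give Gaussian laws of $\tilde\xi$ with divergence $\frac12\int_0^\infty(m-\bar m)^2e^{-u}du\le6$. By joint convexity, the same bound holds for the two laws of $\tilde\xi$ given $\omega_1=\pm1$. By (6), any guess of $\omega_1$ is wrong with conditional probability at least $\frac12e^{-6}\min_\pm\mathbb P(\omega_1=\pm1\mid\mathcal A)$.

The event $\{s_1\le1/b\}$ has probability $1/(bL)$ and is independent of $\omega$. On this event,
$$
\omega_1\Gamma\ge e^{-1}\bigl(1-1/(e-1)\bigr)>1/7 .
$$
So an estimate of $\Gamma$ whose sign differs from $\omega_1$ has error at least $1/7$ there. Hence
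$$
V_b(\mu_{\nu,L})\ge\beta_\nu/(98e^6bL).\tag{13}
$$
Finally, $h_\nu$ is the conditional entropy of $\omega_1$ given the past, so it vanishes exactly when $\beta_\nu$ does. $\square$

**Proof of Proposition 6.** Fix $A\ge1$. In the construction for Theorem 2, take $Z_m=0$, let $\theta_m=\pm A$ with independent fair signs, and take $\sigma_1$ large. By (10), every resulting $F$ has the required limit law.

Put $n_m=\lceil A^{-2}e^{(1+2b)\sigma_m}\rceil$, and let $F_\pm$ differ only in the sign of $\theta_m$. By (7), $n_m\mathrm{KL}(F_+,F_-)\le C_b$, while $n_m^r|a_{F_+}/a_{F_-}-1|\to2A^{1-2r}$. By (6), the average over the signs of
$$
\mathbb P_F\bigl(n_m^r|\hat a_{n_m}/a_F-1|\ge A^{1-2r}/2\bigr)
$$
is at least $c_b$ for large $m$. By the reverse Fatou lemma, the upper limit of this probability is at least $c_b$ for some $F$. Since $A$ is arbitrary, the result follows. $\square$

It remains to prove the lemmas. The first describes the kernel statistics without any smoothness of $Z_F$.

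**Lemma 7.** *Let $F\in\mathcal H(b)$ and $k\sim n^{2r}$. Along any subsequence on which $S_{(1-2r)\ln n}Z_F\to z$, the variables $\sqrt k\,(\Xi_{n,k}(\psi)/a_F-\int\psi)$ converge jointly in law to $B_z(\psi)+W(\psi)$. Each has bounded fourth moment on an event of probability at least $1-e^{-k}$.*

**Proof.** Put $s=\ln(n/k)$, $\Delta(t)=\alpha_F\ln Q(t)-t-\ln c_F$ and $\gamma_i=\psi(\ln(k/i))$, with $\gamma_0=0$. Then $\sqrt k\,e^{-bs}\to1$. For large $n$, summation by parts gives
$$
\Xi(\psi)/a_F=\sum_i\gamma_i(E_{(i)}-E_{(i+1)})+\sum_i(\gamma_i-\gamma_{i-1})\Delta(E_{(i)}).
$$
For some constant $A\ge1$, only indices $k/A\le i\le Ak$ contribute.

By Rényi's representation, the variables $i(E_{(i)}-E_{(i+1)})$ are independent and standard exponential. So the first sum has mean $\int\psi+O(1/k)$. After centring and multiplication by $\sqrt k$, it has bounded fourth moment. By Lyapunov's theorem it converges, jointly in $\psi$, to $W(\psi)$.

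By Chernoff's bound, $E_{(\lceil Ak\rceil)}\ge s-\ln(4A)$ with probability at least $1-e^{-k}$. On this event the second sum is $O(e^{-bs})$, which proves the moment bound.

Put $q(u)=\psi'(u)e^u$. Then $\gamma_i-\gamma_{i-1}=-q(\ln(k/i))/k+O(k^{-2})$. Moreover, $E_{(i)}-s-\ln(k/i)\to0$ in probability, uniformly for $i/k$ in compact subsets of $(0,\infty)$. Hence the second sum equals
$$
-\frac1k\sum_{j\le n}q(E_j-s)\Delta(E_j)+o_P(e^{-bs}).
$$
This sum of independent terms has mean $e^{-bs}B_{S_sZ_F}(\psi)$ and variance $O(e^{-2bs}/k)$. $\square$

The next lemma uses larger samples to score the estimates made from smaller ones. Its first step is a form of Lepski's method [17]. Its third step is exponential weighting with a separate time weight for each competitor, as in [4].

**Lemma 8.** *Let $A^l_{n,k}$ ($l\in\mathbb N$, $k\ge1$) be bounded statistics of $X_1,\dots,X_n$. There exist estimators $\hat a_n^*$ with the following property. For every $b>0$ there is a sequence $k_n\sim n^{2r}$ such that, for all $F\in\mathcal H(b)$, $l$ and $\epsilon>0$,*
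$$
R_M(\hat a^*,F)\le(1+\epsilon)R_M\bigl((A^l_{n,k_n}),F\bigr)+o(1).
$$

**Proof.** Write $a=a_F$. The projection $\pi_I$ onto a closed interval $I$ satisfies
$$
|\pi_I(x)-a|\le\max\{|x-a|,\operatorname{dist}(a,I)\}.\tag{14}
$$
Divide the sample sizes into epochs $2^N\le n<2^{2N}$, where $N$ is a power of two. Put $\hat a_n^*=1$ in finitely many initial epochs. Within an epoch, write
$$
j=j(n)=\lfloor\log_2n\rfloor,\qquad\delta_j=2^{-rj},\qquad D=\lceil\ln^2N\rceil,\qquad\|x\|^2=\sum n^{2r-1}x_n^2 ,
$$
where the sum is over the $n\le M$ in the epoch. It suffices to prove, uniformly in $M$, that
$$
\mathbb E\|\hat a^*-a\|^2\le(1+\epsilon)\,\mathbb E\|A^l_{n,k_n}-a\|^2+o(N).\tag{15}
$$
Below, $N$ is large, and the constants in the bounds may depend on $F$ and $b$. Steps 1 and 2 are carried out for both $\lambda=\ln^2N$ and $\lambda=N\ln N$.

*Step 1: pilot estimates.* For $N\le j\le3N$ put $m=2^j$. Let $H_k=k^{-1}\sum_{i\le k}\ln(X_{(i)}/X_{(k+1)})$ be Hill's estimator based on $X_1,\dots,X_m$. Starting from 0, project successively onto the intervals $H_k\pm\sqrt{\lambda/k}$ for $k=m/2,m/4,\dots$, as long as $k\ge\lambda$. Call the result $P_j$.

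Let $k_*$ be the largest power of two not exceeding $m^{2r}\lambda^{1-2r}$. By (2), $H_k/a$ is a mean of $k$ independent standard exponential variables, plus an error that is $O(e^{-bE_{(k+1)}})$ when $E_{(k+1)}\ge1$. Apply Bernstein's inequality to these means, and Chernoff's bound to the event $E_{(k_*+1)}\ge\ln(m/4k_*)$. We obtain an event $\Omega_\lambda$ of probability at least $1-CN^2e^{-c\lambda}$ on which, for all $j$ and all the $k\le k_*$ used,
$$
|H_k-a|\le\sqrt{\lambda/k}+C(k_*/m)^b .
$$
After the projection with $k=k_*$, the error is at most $C(\lambda/m)^r$. By (14), the later projections preserve this bound. Thus
$$
|P_j-a|\le C\lambda^r\delta_j\qquad\text{on }\Omega_\lambda.\tag{16}
$$

*Step 2: intervals.* For $N\le j<2N$, let $I_j$ have centre $P_j$ and radius
$$
w_j=\lambda^4\max_{N\le i\le j-D}|P_i-P_{i+D}|^{j/i}\qquad(\max\emptyset=0).
$$
It depends only on the first $2^j$ observations. On $\Omega_\lambda$, (16) gives $|P_i-a|\le\lambda\delta_i/2$ and $|P_{i+D}-a|\le\delta_i/\lambda$. Since $j/i\le2$, it follows that $w_j\le\lambda^6\delta_j$.

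Let $i$ be the first index in the epoch, if any, with $|P_i-a|>2\delta_i/\lambda$. For $j\ge i+D$ we have $w_j\ge\lambda^2\delta_j$, and hence $a\in I_j$. Treating $j<i$ and $i\le j<i+D$ separately, we get
$$
\|\operatorname{dist}(a,I_{j(n)})\|^2\le C(N\lambda^{-2}+D\lambda^{2r})=o(N)\qquad\text{on }\Omega_\lambda.\tag{17}
$$
The last equality holds for both values of $\lambda$, because $2r<1$.

*Step 3: weighting.* Take $\lambda=\ln^2N$, $B=\lambda^{14}$ and $\eta=N^{-1/2}$. Let $e=(l,t)$ range over $l\le N$ and $t\in N^{-2}\mathbb Z\cap(0,1/2]$. Put
$$
x_{n,e}=\pi_{I_j}(A^l_{n,n^{2t}}),\qquad y_n=\pi_{I_j}(P_{j+D}),\qquad v_{n,e}=\min\{n^{2t},B/|I_j|^2\}.
$$
We define $x_n$ recursively. Let
$$
g_{n,e}=v_{n,e}\bigl((x_n-y_n)^2-(x_{n,e}-y_n)^2\bigr),\qquad G_e(n)=\sum_{2^N\le m<n}g_{m,e}/m ,
$$
and let $G'_e(n)$ be the same sum restricted to $j(m)\le j(n)-D$. Take $x_n$ to be the mean of the $x_{n,e}$ with weights $v_{n,e}\exp(\eta G_e'(n))$. It depends only on $X_1,\dots,X_n$.

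We have $|g_{n,e}|\le B$ and $|G_e-G_e'|\le BD$. By convexity, $\sum_e\exp(\eta G'_e(n))\,g_{n,e}\le0$. Put $\Phi_n=\sum_e\exp(\eta G_e(n))$. Since $\eta BD\le1$,
$$
\Phi_{n+1}\le\Phi_n+\frac\eta n\sum_e\exp(\eta G_e(n))\,g_{n,e}+\frac{\eta^2B^2}{n^2}\Phi_n\le\Phi_n\Bigl(1+\frac{3\eta^2B^2D}n\Bigr).
$$
Initially $\Phi\le N^3$, and $\sum1/n\le N$ over the epoch. Hence every $G_e(n)$ is at most $3\sqrt N(\ln N+B^2D)=o(N)$.

In each epoch choose $t$ with $|t-r|\le N^{-2}$, and put $k_n=n^{2t}$. Then $k_n\sim n^{2r}$. On $\Omega_\lambda$ we have $v_{n,e}=n^{2t}$ for $e=(l,t)$, by the bound on $w_j$. Projection onto $I_j$ does not increase the distance to $y_n$, so
$$
\|x-y\|^2\le(1+o(1))\|A^l_{n,k_n}-y\|^2+o(N).
$$
By (14) and Step 2, $\|y-a\|^2=o(N)$ on $\Omega_\lambda$. Therefore
$$
\|x-a\|^2\le(1+\epsilon)\|A^l_{n,k_n}-a\|^2+o(N)\qquad\text{on }\Omega_\lambda.\tag{18}
$$

*Step 4: the estimator.* Let $I'_j$ be the intervals for $\lambda'=N\ln N$, and put $\hat a_n^*=\pi_{[0,N]}\pi_{I_j'}(x_n)$. We consider three events.

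- On $\Omega_\lambda\cap\Omega_{\lambda'}$, (14) and (17) show that (18) holds with $\hat a^*$ in place of $x$.
- On $\Omega_{\lambda'}\setminus\Omega_\lambda$, Step 2 gives $\|\hat a^*-a\|^2\le CN(\lambda')^{12}$. This event has probability at most $CN^2e^{-c\ln^2N}$.
- Outside $\Omega_{\lambda'}$, we have $\|\hat a^*-a\|^2\le N^24^N$. This event has probability at most $CN^2e^{-cN\ln N}$.

The last two events contribute $o(1)$ to the expectation, which proves (15). $\square$

We now describe the Bayes problem for one block. Fix $p\ge3$ and put $L=p^2$, $\varepsilon=e^{-b\sigma}$. Let $\theta$ be uniform on $[-1,1]$, let $Z\sim\mu^p$ be independent of it, and put
$$
g(u)=\theta+\mathbf 1\{u<L\}\bigl(e^{-bu}Z(u)\bigr)',\qquad G(u)=\int_0^ug .
$$
One observes $E_i+\varepsilon G((E_i-\sigma)_+)$ for $i\le n$, where $v=(1-2r)\ln n-\sigma\in[p,L-p]$. The loss of an estimate $\hat a$ is $\ell_K\bigl(n^r(\hat a/(1+\varepsilon\theta)-1)\bigr)$.

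Let $V^K=V^K(\mu)$ be the quadratic Bayes risk for estimating $\vartheta$, uniform on $[-K,K]$, from the process $\vartheta\int\psi+\xi(\psi)$. Estimates can be truncated to $[-K,K]$, so $V^K$ is also the Bayes risk for the loss $\ell_K$.

**Lemma 9.** (a) $\liminf_{K\to\infty}V^K\ge V_b(\mu)$.

(b) *As $\sigma\to\infty$ with $p$ and $K$ fixed, the Bayes risk in the one-block problem is at least $V^K-4K^3(e^{-bp}+e^{-p/2})-o(1)$, uniformly in $n$.*

**Proof.** (a) This is the classical approximation of Pitman's risk by Bayes risks [12]. Write $\vartheta=KU$ and $T=\xi(\varphi)$. The observations generate the same $\sigma$-field as $\mathcal G$ and $T+\vartheta$. The posterior variance of $\vartheta$ is therefore the variance of the conditional law of $T$ given $\mathcal G$, restricted to $[T+K(U-1),T+K(U+1)]$. These intervals exhaust $\mathbb R$ almost surely, and Fatou's lemma gives the result.

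(b) We first show that smoothing does not help:
$$
V^K(\mu^p)\ge V^K(\mu).\tag{19}
$$
Put $\tilde\psi(u)=\int\psi(u+t)\kappa_p(t)\,dt$. Then $B_{Z^p}(\psi)=B_Z(\tilde\psi)$ and $\int\tilde\psi=\int\psi$. Jensen's inequality gives $\int\tilde\psi^2e^u\le\int\psi^2e^u$. So the observations for $\mu^p$ can be simulated from those for $\mu$, by evaluating at $\tilde\psi$ and adding an independent Gaussian process. This proves (19).

Next we pass to the limit experiment, which is of the kind used in [9]. By taking subsequences, we may assume that $v$ converges. The likelihood ratio of one observation with respect to the standard exponential law equals 1 below $\sigma$. At the point $\sigma+x$, where $x=u+\varepsilon G(u)$, it equals
$$
f_\varepsilon(x)=e^{\varepsilon G(u)}/(1+\varepsilon g(u)).
$$
For small $\varepsilon$, the function $2(\sqrt{f_\varepsilon}-1)/\varepsilon$ is dominated by $C(1+x)e^{x/4}$, and it tends to $G-g$ in $L^2(e^{-x}dx)$. The possible functions $g$ form a relatively compact set in the uniform norm, and the convergence is uniform on this set. Furthermore,
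$$
\int_0^\infty(G-g)^2e^{-x}dx=\int_0^\infty g^2e^{-x}dx,\qquad ne^{-\sigma}\varepsilon^2=e^{(1+2b)v}.
$$

Condition on the number of observations above $\sigma$, which is ancillary. The usual expansion under differentiability in quadratic mean [20, Lemma 25.14] shows that the likelihood ratios converge jointly in law to those of the observations
$$
\int\psi g+e^{-(b+1/2)v}W(\psi),\qquad\operatorname{supp}\psi\subset(0,\infty).\tag{20}
$$
With $\hat a=1+\varepsilon d$, the loss is $\ell_K(e^{bv}(d-\theta))+o(1)$ uniformly.

For a finitely supported prior, the Bayes risk is the expectation of a Lipschitz function of the likelihood ratios. These are uniformly integrable, since their limits have mean 1. So the Bayes risks converge. The same holds for our prior, by passing to a finite net of functions $g$. Indeed, by the uniform convergence above, the squared Hellinger distance between the samples for $g$ and $\bar g$ is at most $C\sup|g-\bar g|^2+o(1)$.

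In (20), move the origin to $v$ and multiply by $e^{bv}$. The parameter becomes $\vartheta=e^{bv}\theta$, and the noise becomes $W$. The drift on $(-v,\infty)$ becomes
$$
\vartheta+\mathbf 1\{u<L-v\}\bigl(e^{-bu}S_vZ(u)\bigr)' .
$$
Cut the range of $\vartheta$ into intervals of length $2K$, leaving out probability at most $Ke^{-bp}$. Reveal the interval containing $\vartheta$, and subtract its midpoint from the drift. Then $\vartheta$ is uniform on $[-K,K]$.

Deleting $\vartheta$ from the drift on $(L-v,\infty)$ changes the law by at most $Ke^{-p/2}$ in total variation. What remains is pure noise together with a restriction of the experiment defining $V^K(\mu^p)$. Since $\ell_K\le4K^2$, the result follows from (19). $\square$

The last lemma bounds the errors of filtering and prediction by entropy.

**Lemma 10.** *Let $(Y_j)$ be a stationary sequence with $|Y_j|\le A$ and Kolmogorov–Sinai entropy at most $h$. Let $O_j=Y_j+\tau N_j$, where $\tau>0$ and the $N_j$ are independent standard normal variables, independent of $Y$. Then for $i\ge0$,*
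$$
\mathbb E\operatorname{Var}(Y_i\mid O_j,\ j\le0)\le2h(\tau^2+iA^2).
$$

**Proof.** Write $I$ for mutual information and $Y_1^n=(Y_1,\dots,Y_n)$. Put $J=I(Y_0;O_0\mid O_{<0})$. By the chain rule, and because conditioning reduces differential entropy,
$$
nJ=I(Y_1^n;O_1^n\mid O_{\le0})\le I(Y_1^n;O_1^n).
$$
Let $\bar Y_j$ be $Y_j$ rounded to a multiple of $\delta$. The right-hand side is at most
$$
H(\bar Y_1^n)+I(Y_1^n;O_1^n\mid\bar Y_1^n)\le H(\bar Y_1^n)+n\delta^2/(2\tau^2),
$$
where $H$ is Shannon's entropy. Divide by $n$, let $n\to\infty$, and then let $\delta\to0$. This gives $J\le h$.

For a square integrable $Y$ and an independent standard normal $N$, the identity of Guo, Shamai and Verdú [13] states that
$$
I(Y;Y+\tau N)=\frac12\int_0^{\tau^{-2}}\mathbb E\operatorname{Var}(Y\mid\sqrt t\,Y+N)\,dt .
$$
The integrand is non-increasing. Applying the identity conditionally on $O_{<i}$, we obtain
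$$
\mathbb E\operatorname{Var}(Y_i\mid O_{\le i})\le2\tau^2J .
$$
By Pinsker's inequality,
$$
\mathbb E\bigl(\mathbb E(Y_i\mid O_{\le i})-\mathbb E(Y_i\mid O_{\le0})\bigr)^2\le2A^2I(Y_i;O_1^i\mid O_{\le0})\le2A^2iJ .
$$
The left-hand sides of the last two displays add up to $\mathbb E\operatorname{Var}(Y_i\mid O_{\le0})$. $\square$
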